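# Sharp residual rates for a viscosity iteration with a finite sum of proximal mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the residual decays in the viscosity proximal point algorithm of Izuchukwu, Aremu, Mebawondu and Mewomo, when it is applied to $N$ convex functions with a common minimizer in a Hadamard space. The additional nonexpansive mapping is the identity, and all parameters except the viscosity steps are fixed. If $N\ge3$ and the steps are only required to be at most $\alpha$, then the smallest residual in $n$ iterations has worst-case order exactly
$$n^{-3/4}+(\alpha/n)^{1/3}+\alpha^{2/3}.$$
For $N\le2$, and in Hilbert spaces, it is $O(1/n+\alpha)$. For $N\geq 3$ without viscosity, the last iterate has worst-case residual of order $n^{-3/4}$. The lower bounds use three intersecting convex sets in smooth five-dimensional Hadamard manifolds, which depend on $n$ and $\alpha$.

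## 1. Introduction

Many problems in optimization ask for a point which satisfies several convex requirements at once. Let $X$ be a Hadamard space and let $h_1,\dots,h_N:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We consider the problem
$$\text{Find } x^*\in\Gamma:=\bigcap_{i=1}^N\operatorname{argmin}h_i, \tag{1.1}$$
and assume throughout that $\Gamma\ne\emptyset$. For indicator functions, this is the convex feasibility problem.

For one function, Bačák [1] proved the $\Delta$-convergence of the proximal point algorithm. Izuchukwu, Aremu, Mebawondu and Mewomo [11] treated finite families of equilibrium problems by forming a geodesic sum of their resolvents. For (1.1), with a fixed $\lambda>0$, their mapping is
$$Sx=\beta_0x\oplus\beta_1J_1x\oplus\cdots\oplus\beta_NJ_Nx,\qquad J_i=\operatorname{prox}^{h_i}_\lambda . \tag{1.2}$$
The weights are positive with total one, and the sum is bracketed from the left. With a constant relaxation parameter and no additional fixed point constraint, their result takes the following form.

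**Theorem 1.1** ([11, Corollary 3.7 and Section 4]). *Let the $h_i$ be real-valued functions or indicator functions, let $g:X\to X$ be a contraction and let $\gamma\in(0,1)$. If $\alpha_k\in(0,1-\gamma)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then*
$$x_{k+1}=\alpha_kg(x_k)\oplus(1-\gamma-\alpha_k)x_k\oplus\gamma Sx_k,\qquad k\ge0, \tag{1.3}$$
*converges strongly to a point of $\Gamma$.*

A central part of their argument shows that the residual $d(x_k,Sx_k)$ tends to zero, with no condition on the variation of the steps $\alpha_k$. No rate is given.

For the Krasnosel'skii–Mann iteration of a nonexpansive mapping in a CAT(0) space, Leuştean [12] obtained the rate $O(n^{-1/2})$; see also Foglia and Colao [10]. Nicolae [15] gave rates for projection methods in geodesic spaces. Sipoş [17] studied combinations of two firmly nonexpansive mappings, and Bërdëllima, Lauster and Luke [4] developed a calculus for such mappings at common fixed points. For (1.3) with $\alpha_k\le\alpha$, the usual Fejér-type argument bounds the smallest residual by $O(n^{-1/2}+\alpha^{1/2})$. We know of no better published estimate for $N\ge3$ in this generality. In a Hilbert space, however, (1.3) is an inexact gradient method, and the bound is $O(1/n+\alpha)$.

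Rates of order $1/n$ are known for related Halpern-type methods with particular regular steps [13, 16]. Sharp conditions on vanishing resolvent parameters in Hilbert spaces were recently found by Sulaver [18]. Neither addresses the gap just described.

We close this gap, and find that neither of the two bounds is the true one. For $N\ge3$, the iterates of $S$ have sharp rate $n^{-3/4}$ (Theorem 3.8). The smallest residual of (1.3), over all steps bounded by $\alpha$, has worst-case order $n^{-3/4}+(\alpha/n)^{1/3}+\alpha^{2/3}$ (Theorem 3.9). The Hilbert space bound survives in all Hadamard spaces exactly when $N\le2$ (Proposition 3.10).

The closest earlier example is due to Lytchak and Petrunin [14]. They showed that cyclic projections onto three sets without a common point can rotate a disc in a singular Hadamard space. We borrow the idea of producing a rotation by going around a triangle. Our problem requires intersecting sets, and it requires the best possible relation between the angle of rotation and the size of the triangle. We obtain this from a twisted version of the warped metrics of Bishop and O'Neill [6]. The upper bounds use the random walk method of Baillon and Bruck [3] and of Cominetti, Soto and Vaisman [9], extended to inexact iterations in [7]. The additional ingredient here is that an orbit of $S$ moves at most a multiple of $\sqrt k$ in $k$ steps, with a factor that is square summable along the orbit.

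## 2. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $\beta_0,\dots,\beta_N$ and $\gamma$. The symbols $\gtrsim$ and $\asymp$ are used accordingly.

### 2.1. Geometry of Hadamard spaces

We refer to [2, 8] for the following facts. If $m=(1-t)x\oplus ty$ and $m'=(1-t)x'\oplus ty'$, then for every $z$,
$$(1-t)d^2(x,m)+td^2(y,m)+d^2(m,z)\le(1-t)d^2(x,z)+td^2(y,z), \tag{2.1}$$
$$d(m,m')\le(1-t)d(x,x')+td(y,y'). \tag{2.2}$$
The distance to a closed convex set is a convex function, and local geodesics are geodesics. A complete simply connected Riemannian manifold of nonpositive sectional curvature, called a Hadamard manifold, is a Hadamard space.

The quasilinearization of Berg and Nikolaev [5] is
$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big).$$
It satisfies
$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle\le d(x,y)\,d(z,w). \tag{2.3}$$
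As in [11], a mapping $J$ is called *firmly nonexpansive* if $d^2(Jx,Jy)\le\langle\overrightarrow{xy},\overrightarrow{JxJy}\rangle$ for all $x,y$. Such a mapping is nonexpansive.

### 2.2. Proximal mappings

Let $\varphi:X\to[0,\infty]$ be proper, convex and lower semicontinuous. The function $\varphi+d^2(x,\cdot)$ has a unique minimizer $J_\varphi x$. Its minimum value $e_\varphi(x)$ is convex and continuous in $x$, and
$$e_\varphi(x)+d^2(J_\varphi x,y)\le\varphi(y)+d^2(x,y)\qquad\forall x,y\in X \tag{2.4}$$
(see [2, Chapter 2]). Adding two instances of (2.4) shows that $J_\varphi$ is firmly nonexpansive.

Put $\varphi_0=0$ and $\varphi_i=2\lambda(h_i-\min h_i)$. Then $J_i=J_{\varphi_i}$, where $J_0=I$. We set
$$E=\sum_{i=0}^N\beta_ie_{\varphi_i}.$$

### 2.3. The iteration

Finite sums are defined, as in [11, Remark 2.9], by
$$\bigoplus_{i=0}^N\beta_iy_i=(1-\beta_N)\Big(\bigoplus_{i=0}^{N-1}\frac{\beta_i}{1-\beta_N}y_i\Big)\oplus\beta_Ny_N .$$
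By (2.2), a sum of nonexpansive mappings is nonexpansive. Algorithm (1.3) reads
$$x_{k+1}=(1-\gamma)x_k'\oplus\gamma Sx_k,\qquad x_k'=\frac{\alpha_k}{1-\gamma}g(x_k)\oplus\Big(1-\frac{\alpha_k}{1-\gamma}\Big)x_k. \tag{2.5}$$

**Definition 2.1.** A sequence generated by (1.3) is a *run of radius $R>0$* if, for some $x^*\in\Gamma$, the closed ball of radius $R$ about $x^*$ contains $x_0$ and is mapped into itself by $g$.

If $g$ has Lipschitz constant $L_g<1$, then any $R\geq\max\{d(x_0,x^*),\,d(g(x^*),x^*)/(1-L_g)\}$ has this property. The whole run stays in the ball. With $V=(1-\gamma)I\oplus\gamma S$, it follows from (2.2) that
$$d(x_{k+1},Vx_k)\le(1-\gamma)d(x_k',x_k)\le2\alpha_kR. \tag{2.6}$$

## 3. Main results

The first three lemmas lead to the upper bounds.

**Lemma 3.1.** *Let $x,z\in X$ and $x^*\in\Gamma$, and let $\varphi$ be as in Subsection 2.2. Then*

(i) $\varphi(J_\varphi x)+d^2(J_\varphi x,z)\le e_\varphi(z)+d^2(x,z)$;

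(ii) $d^2(Sx,z)\le d^2(x,z)+E(z)$;

(iii) $d^2(Sx,x^*)\le d^2(x,x^*)-E(x)$.

*Proof.* Write $J=J_\varphi$. By (2.4) and (2.3), respectively,
$$\varphi(Jx)+d^2(x,Jx)+d^2(Jx,Jz)\le\varphi(Jz)+d^2(x,Jz),$$
$$d^2(x,Jz)+d^2(z,Jx)\le d^2(x,Jx)+d^2(z,Jz)+d^2(x,z)+d^2(Jx,Jz).$$
Their sum is (i). Next, (2.1) gives $d^2(Sx,z)\le\sum_i\beta_id^2(J_ix,z)$. Hence (ii) follows from (i), and (iii) follows from (2.4) with $y=x^*$. ∎

**Lemma 3.2.** *Let $U$ be nonexpansive, let $J$ be firmly nonexpansive, and let $Q=(1-\sigma)U\oplus\sigma J$ with $\sigma\in(0,1)$. Then*
$$d(Qx,Qx')\le(1-\sigma)d(x,x')+\frac\sigma2\big(d(x,Qx')+d(Qx,x')\big). \tag{3.1}$$
*In particular, this holds for $S$ with $\sigma=\beta_N$, and for $V$ with $\sigma=1-\gamma$.*

*Proof.* Write $u=Ux$, $y=Jx$, $m=Qx$, and use primes for the images of $x'$. Put
$$w=\sigma^{-1}\big(d(m,m')-(1-\sigma)d(x,x')\big).$$
We may assume $w>0$. Since $Q$ is nonexpansive, $w\le d(m,m')$. Apply (2.1) to $m$ with $z=m'$, and to $m'$ with $z=m$. Adding the results gives
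$$d^2(m,m')\le(1-\sigma)\langle\overrightarrow{uu'},\overrightarrow{mm'}\rangle+\sigma\langle\overrightarrow{yy'},\overrightarrow{mm'}\rangle .$$
By (2.3), $\langle\overrightarrow{yy'},\overrightarrow{mm'}\rangle\ge w\,d(m,m')\ge w^2$. In particular $y\ne y'$, and
$$\begin{aligned}2w\,d(y,y')\le d^2(y,y')+w^2&\le\langle\overrightarrow{xx'},\overrightarrow{yy'}\rangle+\langle\overrightarrow{mm'},\overrightarrow{yy'}\rangle\\&=\langle\overrightarrow{xm'},\overrightarrow{yy'}\rangle+\langle\overrightarrow{mx'},\overrightarrow{yy'}\rangle\\&\le\big(d(x,m')+d(m,x')\big)\,d(y,y').\end{aligned}$$
Dividing by $d(y,y')$ proves (3.1). ∎

**Lemma 3.3.** *Let $Q$ be nonexpansive and satisfy (3.1). Let $T\ge1$ and $a,\varepsilon\geq 0$. Suppose that $z_0,\dots,z_T$ satisfy $d(z_{k+1},Qz_k)\le\varepsilon$, and that*
$$d^2(Qx,z_0)\le d^2(x,z_0)+a^2\qquad\forall x\in X.$$
*Then*
$$d(z_{T-1},z_T)\le a(\sigma T)^{-1/4}+10\,\varepsilon\sqrt{T/\sigma}.$$

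*Proof.* Put $\rho(i,j)=d(z_i,z_j)$. Since $d(Q^kz_0,z_0)\le a\sqrt k$ and $d(z_k,Q^kz_0)\le k\varepsilon$,
$$\rho(0,k)\le a\sqrt k+k\varepsilon .$$
For $1\le i<j\le T$, (3.1) gives
$$\rho(i,j)\le(1-\sigma)\rho(i-1,j-1)+\tfrac\sigma2\rho(i-1,j)+\tfrac\sigma2\rho(i,j-1)+3\varepsilon .$$

Consider the random walk $(I_t,I_t')$ in $\mathbb Z^2$ which starts at $(T-1,T)$ and makes these three moves with probabilities $1-\sigma$, $\sigma/2$ and $\sigma/2$. Put $K_t=I'_t-I_t$, and let $\tau$ be the first time at which $I_t=0$ or $K_t=0$. Every move decreases $I_t+I_t'$, so $\tau\le2T$. Since $K_t$ is a martingale, $\mathbb EK_\tau=1$. Iterating the recursion up to time $\tau$, we obtain
$$\rho(T-1,T)\le a\,\mathbb E\sqrt{K_\tau}+\varepsilon+3\varepsilon\,\mathbb E\tau. \tag{3.2}$$

Let $\pi_t$ be the probability that $K_0,\dots,K_t$ are all positive. The number $M$ of nonzero increments of $K$ up to time $t$ is binomial with parameters $t$ and $\sigma$. The reflection principle and Jensen's inequality give
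$$\pi_t=\mathbb E\Big[2^{-M}\binom M{\lfloor M/2\rfloor}\Big]\le\mathbb E\frac1{\sqrt{M+1}}\le\Big(\mathbb E\frac1{M+1}\Big)^{1/2}\le\frac1{\sqrt{\sigma(t+1)}} .$$
Thus $\mathbb E\tau\le\sum_{t<2T}\pi_t\le2\sqrt{2T/\sigma}$. If $K_\tau>0$, then $I_\tau=0$, and so $\tau\ge T-1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{K_\tau}\le\big(\mathbb EK_\tau\cdot\mathbb P(K_\tau>0)\big)^{1/2}\le\pi_{T-1}^{1/2}\le(\sigma T)^{-1/4}.$$
Substitution in (3.2) completes the proof. ∎

We turn to the space used for the lower bounds. Let $B$ and $F$ be hyperbolic planes of curvature $-1$, and let $G_B$ be the metric of $B$. Identify $F$ with $\mathbb C$ through normal coordinates $v=re^{\mathrm i\phi}$. Fix the following smooth data:

- a compactly supported one-form $A$ on $B$;
- a function $\nu:B\to[-1,1]$ which equals $1$ on $\operatorname{supp}dA$ and $-1$ outside a compact set;
- a convex function $w:\mathbb R\to[0,\infty)$ with $w=0$ on $(-\infty,0]$, $w'>0$ on $(0,\infty)$ and $w'=1$ on $[1,\infty)$.

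**Lemma 3.4.** *There are $\eta,\kappa\in(0,1)$, depending only on these data, with the following property. For $\delta\in(0,1]$, put*
$$\theta=\kappa\delta^2,\qquad u(b,r)=w\big(\log\cosh r+\eta\nu(b)\big).$$
*Then $Y=B\times F$, with the metric*
$$G=\delta^2e^{2u}G_B+dr^2+\sinh^2r\,(d\phi+\theta A)^2, \tag{3.3}$$
*is a smooth Hadamard manifold. Each fibre $F_b=\{b\}\times F$ is closed, convex and isometric to $F$.*

*Proof.* The expressions $\log\cosh r$, $\sinh^2r$ and $\sinh^2r\,d\phi$ are smooth on $F$, so $G$ is a smooth metric. Moreover,
$$G\ge\delta^2G_B+dr^2. \tag{3.4}$$
Hence closed bounded sets are compact, and $Y$ is complete. It is also simply connected. By continuity, it suffices to examine the curvature where $r>0$.

**Step 1: The curvature tensor.** Let $e^1,e^2$ be $\delta e^u$ times a local oriented orthonormal coframe of $B$. Put $e^3=dr$, $e^4=\sinh r\,(d\phi+\theta A)$ and $e^{ij}=e^i\wedge e^j$. Let $*dA$ be the density of $dA$ with respect to the area form of $B$, and define
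$$p=\partial_ru,\qquad k=\coth r,\qquad q=\tfrac\kappa2(*dA)\,e^{-2u}\sinh r,\qquad m=(k-p)q .$$
Then $de^4=ke^{34}+2qe^{12}$ and $\partial_rq=(k-2p)q$. Write $dp=p_1e^1+p_2e^2+p_re^3$, and similarly for $q$.

The operators $\nabla$ and $\Delta$ below are those of $G_B$, with $r$ fixed. Let $\varpi$ be the connection form of the surface metric $\delta^2e^{2u(\cdot,r)}G_B$. The curvature of this surface metric is
$$K=-\delta^{-2}e^{-2u}(1+\Delta u).$$
The structure equations $de^i=-\sum_j\omega_{ij}\wedge e^j$, with $\omega_{ij}=-\omega_{ji}$, have the solution
$$\omega_{12}=\varpi-qe^4,\quad\omega_{13}=pe^1,\quad\omega_{23}=pe^2,\quad\omega_{14}=-qe^2,\quad\omega_{24}=qe^1,\quad\omega_{34}=-ke^4 .$$
The four mixed forms vanish on the fibres, so the fibres are totally geodesic. The curvature forms $\Omega_{ij}=d\omega_{ij}+\sum_l\omega_{il}\wedge\omega_{lj}$ are
$$\begin{aligned}\Omega_{13}&=-(p_r+p^2)e^{13}-p_2e^{12}-me^{24},&\Omega_{14}&=-(pk-q^2)e^{14}-q_1e^{12}+me^{23},\\\Omega_{23}&=-(p_r+p^2)e^{23}+p_1e^{12}+me^{14},&\Omega_{24}&=-(pk-q^2)e^{24}-q_2e^{12}-me^{13},\\\Omega_{34}&=-e^{34}-2me^{12}.\end{aligned}$$
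The coefficient of $e^{12}$ in $\Omega_{12}$ is $K-p^2-3q^2$. Its other coefficients follow from the symmetry of the curvature tensor.

**Step 2: The sign.** For a bivector $\xi=(\xi_{ij})$, put
$$\zeta=\delta^{-1}e^{-u}\xi_{12},\qquad\xi'=(\xi_{13},\xi_{23}),\qquad\xi''=(\xi_{14},\xi_{24}).$$
Let $\mathcal R(\xi)=\sum_{i<j}\xi_{ij}\Omega_{ij}(\xi)$. On unit decomposable bivectors, this is the sectional curvature. By Step 1 and $\delta\le1$,
$$-\mathcal R(\xi)\ge(1+\Delta u)\zeta^2+(p_r+p^2)|\xi'|^2+pk|\xi''|^2+\xi_{34}^2-2|\nabla p||\zeta||\xi'|-Z,$$
where
$$Z=q^2|\xi''|^2+2|\nabla q||\zeta||\xi''|+4e^u|m||\zeta||\xi_{34}|+2|m||\xi'||\xi''| .$$
With the derivatives of $w$ evaluated at $\log\cosh r+\eta\nu$, we have
$$p=w'\tanh r,\qquad p_r=w''\tanh^2r+w'\cosh^{-2}r,$$
$$\nabla p=\eta w''\tanh r\,\nabla\nu,\qquad\Delta u\ge-\eta|\Delta\nu| .$$
Since $w''$, $\nabla\nu$ and $\Delta\nu$ are bounded, we can fix $\eta$ so that $\Delta u\ge-\frac12$ and $|\nabla p|^2\le p_r/8$. Then $2|\nabla p||\zeta||\xi'|\le\frac14\zeta^2+\frac12p_r|\xi'|^2$, and hence
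$$-\mathcal R(\xi)\ge\tfrac14\zeta^2+\tfrac12(p_r+p^2)|\xi'|^2+w'|\xi''|^2+\xi_{34}^2-Z. \tag{3.5}$$

If $b\notin\operatorname{supp}dA$, then $Z=0$, and (3.5) is nonnegative.

If $b\in\operatorname{supp}dA$, then $\nu(b)=1$ and $\nabla\nu(b)=0$. Therefore
$$w'\ge w'(\eta)>0,\qquad p_r+p^2\ge w'(\eta)^2 .$$
Also $\nabla u=0$, $\;0\le k-p\le k$, and $u\ge\max\{0,\log\cosh r-1\}$. These facts give
$$|q|+|\nabla q|+e^u|m|\le C\kappa,$$
with $C$ independent of $b,r,\delta$ and $\kappa$. Thus (3.5) is nonnegative once $\kappa$ is small enough.

So $Y$ is a Hadamard manifold, and its complete totally geodesic fibres are convex. ∎

**Remark 3.5.** Fix $r_0\in(0,1)$ with $\log\cosh r_0\le\eta$. Let $O\subset B$ be an open convex set on which $\nu=-1$. Then $A=d\chi$ on $O$ for some function $\chi$, and $u=0$ on $O\times\{|v|<r_0\}$. The change of coordinates
$$(b,v)\longmapsto\big(b,e^{\mathrm i\theta\chi(b)}v\big) \tag{3.6}$$
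turns (3.3) on this set into the product of $\delta^2G_B$ and the metric of $F$. Both factors are convex, and local geodesics of $Y$ are geodesics. Hence distances and geodesic combinations of points of this set can be computed in the product.

We now choose the data and the convex sets. Suppose that $N\ge3$. Taking the first $N-3$ sets to be the whole space, and adding their weights to $\beta_0$, we reduce to $N=3$. Put $s_i=\beta_i/(\beta_0+\dots+\beta_i)$ and $\beta=s_3=\beta_3$.

Choose non-collinear points $o,a_1,a_2\in B$, and set
$$c_1=(1-s_1)o\oplus s_1a_1,\qquad c_2=(1-s_2)c_1\oplus s_2a_2 .$$
Extend $[c_2,o]$ beyond $o$ to the point $a_3$ for which $o=(1-\beta)c_2\oplus\beta a_3$. Consider the five segments
$$\Sigma_i=[o,a_i]\quad(i=1,2,3),\qquad\Sigma_4=[c_1,a_2],\qquad\Sigma_5=[c_2,a_3].$$

The midpoint of $[o,c_2]$ lies on $\Sigma_5$ and on none of the other segments. Near this midpoint, take coordinates $(b_1,b_2)$ in which $\Sigma_5$ is given by $b_2=0$. Put $A=\psi_1(b_1)\psi_2(b_2)\,db_1$, where $\psi_1,\psi_2$ are bump functions with small supports and $\psi_2=1$ near $0$. Normalize $A$ so that its integral along $\Sigma_5$ from $o$ to $c_2$ is $1$. Then $\operatorname{supp}A$ misses $\Sigma_1,\dots,\Sigma_4$, and $\operatorname{supp}dA$ misses all five segments.

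Fix $\varrho\in(0,1)$ so small that the same holds for the closures of the open $2\varrho$-neighbourhoods $O_j$ of the $\Sigma_j$. Choose $\nu$ with $\nu=-1$ on every $O_j$. In Remark 3.5 we take $\chi=0$ for $O_1,\dots,O_4$. For $O_5$ we take the primitive which is $0$ on $O_3$; it equals $1$ within distance $\varrho$ of $c_2$. All these choices, and hence $\eta,\kappa,r_0$, depend only on the weights.

Let $L=1+\max_id_B(o,a_i)$. For $\delta\in(0,1]$ and $\mu>0$ with $\mu^2L\le\varrho/2$, define
$$X=Y\times\mathbb R,\qquad C_i=\{(y,t):d(y,F_{a_i})\le\mu t\},\quad i=1,2,3. \tag{3.7}$$
These sets are closed and convex, and they all contain $x^*=(o,0,\delta L/\mu)$. Let $J_i$ be the projection onto $C_i$, and put
$$\mathcal D=\{(b,v,t):\ d_B(b,o)\le\varrho,\ \ |v|<r_0,\ \ 0\le\mu t\le\delta\varrho/2\}.$$

**Lemma 3.6.** *If $x=(b,v,t)\in\mathcal D$, then $Sx=(b^+,v^+,t^+)$ satisfies*
$$d_B(b^+,o)\le\varrho,\qquad v^+=(1-\beta)(e^{\mathrm i\theta}v)\oplus\beta v,\qquad t\le t^+\le t+\mu\delta L,$$
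*where the combination is taken in $F$. In particular, $d(x,Sx)\ge\frac12(1-\beta)\theta|v|$.*

*Proof.* Let $y=(b,v)$. By Remark 3.5 for $O_i$, the geodesic from $y$ to $(a_i,v)$ is orthogonal to $F_{a_i}$. Thus $(a_i,v)$ is the nearest point of that fibre, and $d_i:=d(y,F_{a_i})\le\delta L$.

Write $J_ix=(y_i,t_i)$. The point $y_i$ is the nearest point to $y$ in the closed $\mu t_i$-neighbourhood of $F_{a_i}$. Hence $y_i=(b_i,v)$, where $b_i\in[b,a_i]$ and $\delta\, d_B(b_i,a_i)\le\mu t_i$. The number $t_i$ minimizes $s\mapsto(s-t)^2+(d_i-\mu s)_+^2$, so
$$t_i-t=\mu(d_i-\mu t_i)_+\in[0,\mu\delta L].$$
It follows that $\mu t_i\le\delta\varrho$, and so $d_B(b_i,a_i)\le\varrho$.

We compute the three successive combinations in (1.2) over $O_1$, $O_4$ and $O_5$. By (2.2), their $B$-components lie within $\varrho$ of $c_1$, $c_2$ and $o$, respectively. The first two have $F$-component $v$. In the third, (3.6) replaces $v$ by $e^{\mathrm i\theta}v$ at the endpoint near $c_2$, and makes no change near $a_3$ or $o$. This gives the formula for $v^+$. The number $t^+$ is a convex combination of $t,t_1,t_2,t_3$. Finally,
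$$d(x,Sx)\ge d_F(v,v^+)\ge(1-\beta)|e^{\mathrm i\theta}v-v|\ge\tfrac12(1-\beta)\theta|v|.\qquad∎$$

The next lemma shows that a distant anchor acts on this rotation like a force in a fixed direction.

**Lemma 3.7.** *There is $r_*\in(0,r_0/8)$, depending only on the weights and on $\gamma$, with the following property. Let $\delta\le r_*$, let $g\equiv(o,D,0)$ with real $D\ge1$, and put $\omega=\gamma(1-\beta)\theta$. Suppose that $x_k=(b,v,t)\in\mathcal D$, $|v|\le2r_*$ and $\alpha_kD\le\theta^2$. Then the point $x_{k+1}=(\tilde b,\tilde v,\tilde t)$ given by (1.3) satisfies*
$$d_B(\tilde b,o)\le\varrho,\qquad0\le\tilde t\le(1-\alpha_k)t+\mu\delta L,\qquad|\tilde v-e^{\mathrm i\omega}v-\alpha_kD|\le\theta^2/8 .$$

*Proof.* The constants in $O(\cdot)$ below depend only on the weights and on $\gamma$, and not on $r_*$. Note that $\theta\le r_*^2$.

Let $c:[0,1]\to Y$ be the geodesic from $(b,v)$ to $(o,D)$. Comparison with the geodesic $s\mapsto(o,sD)$, and convexity of the distance to $F_o$, give
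$$d\big(c(s),(o,sD)\big)\le3r_*,\qquad d(c(s),F_o)\le\delta\varrho .$$
By (3.4), the $B$-component of $c$ stays within $\varrho$ of $o$. For $s\le r_0/(2D)$, its $F$-component $c_F(s)$ has modulus less than $r_0$. On this interval, Remark 3.5 shows that $c_F$ is a geodesic of $F$ whose endpoints are within $3r_*$ of $0$ and $r_0/2$. Geodesics of $F$ depend smoothly on their endpoints, so
$$c_F(s)=v+sD\,(1+O(r_*)),\qquad0\le s\le r_0/(2D).$$
For small $r_*$, the value $s=\alpha_k/(1-\gamma)$ lies in this interval. Thus the point $x_k'$ in (2.5) has $F$-component
$$v'=v+\frac{\alpha_kD}{1-\gamma}+O(r_*\theta^2).$$

On the disc $|v|\le r_0$, a geodesic combination of two points $z,z'$ differs from the corresponding linear combination by $O(|z-z'|^2)$. The points $v$, $e^{\mathrm i\theta}v$, $v^+$ and $v'$ are within $O(r_*\theta)$ of one another. Hence Lemma 3.6 gives
$$v^+=v+\mathrm i(1-\beta)\theta v+O(r_*\theta^2).$$
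Computing (2.5) over $O_1$, we obtain
$$\tilde v=(1-\gamma)v'+\gamma v^++O(r_*\theta^2)=e^{\mathrm i\omega}v+\alpha_kD+O(r_*\theta^2).$$
The error is at most $\theta^2/8$ if $r_*$ is small enough. The bound on $\tilde b$ follows from convexity. The bound on $\tilde t$ follows from $\tilde t=(1-\gamma-\alpha_k)t+\gamma t^+$. ∎

We can now find the sharp rate for the finite sum itself.

**Theorem 3.8.** *Let $S$ be given by (1.2), with $\Gamma\ne\emptyset$.*

(i) *In every Hadamard space, for all $x$ and all $n\ge0$,*
$$d(S^nx,S^{n+1}x)\le\sqrt{3/2}\;\beta_N^{-1/4}\,\frac{d(x,\Gamma)}{(n+1)^{3/4}} .$$
*For each fixed orbit, the left-hand side is $o(n^{-3/4})$.*

(ii) *Let $N\ge3$. For each $n\ge1$ there are a five-dimensional Hadamard manifold, $N$ closed convex sets with a common point $x^*$, and a point $x\ne x^*$, such that the sum $S$ of the projections satisfies*
$$d(S^nx,S^{n+1}x)\gtrsim n^{-3/4}\,d(x,x^*).$$

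*Proof.* (i) Let $0\le j\le n$. Apply Lemma 3.3 to $z_k=S^{j+k}x$, with $T=n-j+1$ and $\varepsilon=0$. By Lemma 3.1(ii), we may take $a^2=E(S^jx)$. Thus
$$\sqrt{\beta_N(n-j+1)}\;d^2(S^nx,S^{n+1}x)\le E(S^jx).$$
By Lemma 3.1(iii), $\sum_{j\geq 0}E(S^jx)\le d^2(x,\Gamma)$. Summing over $0\le j\le n$ and using $\sum_{T=1}^{n+1}\sqrt T\ge\frac23(n+1)^{3/2}$ gives the estimate. Summing only over $n/2\le j\le n$ gives the second assertion.

(ii) For later use, we treat $x_{k+1}=(1-\gamma)x_k\oplus\gamma Sx_k$ for every $\gamma\in(0,1]$. In (3.7), take
$$\delta=n^{-1/4},\qquad\mu^2=\frac{\varrho}{2Ln},\qquad x_0=(o,r_0/2,0).$$
Then $\theta=\kappa n^{-1/2}$. Write $x_k=(b_k,v_k,t_k)$. By Lemma 3.6 and induction, for $k\le n$ we have $t_k\le k\mu\delta L$, $x_k\in\mathcal D$ and $v_{k+1}\in[v_k,e^{\mathrm i\theta}v_k]$.

The point of this segment nearest to $0$ is its midpoint. The formula for a right hyperbolic triangle therefore gives
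$$\tanh|v_{k+1}|\ge\cos(\theta/2)\tanh|v_k| .$$
Since $\cos^n(\theta/2)\ge1-n\theta^2/8\ge7/8$, we have $|v_k|\gtrsim1$ for $k\le n$. By Lemma 3.6, $d(x_k,Sx_k)\gtrsim n^{-1/2}$. On the other hand, $d(x_0,x^*)\le1+\delta L/\mu\lesssim n^{1/4}$. Hence
$$\min_{0\le k\le n}d(x_k,Sx_k)\gtrsim n^{-3/4}d(x_0,x^*). \tag{3.8}$$
The case $\gamma=1$ proves (ii). ∎

Our main theorem concerns the viscosity iteration.

**Theorem 3.9.** *Fix the weights and $\gamma\in(0,1)$. For $n\ge1$ and $0<\alpha<1-\gamma$, put*
$$\Phi(n,\alpha)=n^{-3/4}+(\alpha/n)^{1/3}+\alpha^{2/3}.$$

(i) *Every run of radius $R$ with $\alpha_0,\dots,\alpha_n\in[0,\alpha]$ satisfies*
$$\min_{0\le k\le n}d(x_k,Sx_k)\lesssim R\,\Phi(n,\alpha).$$

(ii) *If $N\ge3$, there is a run of some radius $R$ in a five-dimensional Hadamard manifold, with projections $J_i$, a constant mapping $g$ and $\alpha_0,\dots,\alpha_n\in(0,\alpha]$, such that*
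$$\min_{0\le k\le n}d(x_k,Sx_k)\gtrsim R\,\Phi(n,\alpha).$$

*Proof.* Put $\bar\alpha=\alpha+1/n$, so that $\Phi(n,\alpha)\asymp n^{-3/4}+(\alpha\bar\alpha)^{1/3}$.

**Step 1: The upper bound.** By (2.1) and Lemma 3.1(iii),
$$d^2(x_{k+1},x^*)\le d^2(x_k,x^*)-\gamma E(x_k)+\alpha R^2 .$$
Summing over $k\le\lfloor n/2\rfloor$, we find an index $j\le\lfloor n/2\rfloor$ with
$$\gamma E(x_j)\le2\bar\alpha R^2. \tag{3.9}$$
By Lemma 3.1(ii), $d^2(Vx,x_j)\le d^2(x,x_j)+\gamma E(x_j)$ for all $x$. We apply Lemma 3.3 to $V$ and the sequence starting at $x_j$, using (2.6). For $1\le T\le\lfloor n/2\rfloor+1$, the index $k=j+T-1$ is at most $n$, and
$$\gamma\,d(x_k,Sx_k)\le d(x_k,x_{k+1})+2\alpha R\lesssim R\big(\bar\alpha^{1/2}T^{-1/4}+\alpha T^{1/2}\big).$$
Take $T=\min\{\lfloor n/2\rfloor+1,\ \lfloor(\bar\alpha/\alpha^2)^{2/3}\rfloor\}$. The bracket is then $\lesssim(\alpha\bar\alpha)^{1/3}+\bar\alpha^{1/2}n^{-1/4}$. The last term is $\lesssim n^{-3/4}$ if $\alpha\le1/n$, and $\lesssim\alpha^{3/4}\le\alpha^{2/3}$ otherwise. This proves (i).

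**Step 2: Reduction of the lower bound.** Take the example in (3.8), with $g\equiv x_0$ and $R=d(x_0,x^*)$. By (2.6), $d(x_k,V^kx_0)\le2R\sum_{j<k}\alpha_j$. Sufficiently small positive steps therefore give the lower bound $Rn^{-3/4}$. This proves (ii) when $\alpha<n^{-5/4}$.

It remains to obtain the lower bound $R(\alpha\bar\alpha)^{1/3}$ when $n^{-5/4}\le\alpha\le\alpha_*$, where $\alpha_*>0$ is a small constant. Indeed, for $\alpha>\alpha_*$ we can use the example for $\alpha_*$, since $\Phi(n,\alpha)\asymp\Phi(n,\alpha_*)\asymp1$.

**Step 3: Choice of the parameters.** Let $n^{-5/4}\le\alpha\le\alpha_*$, and set
$$M=\big\lceil(\bar\alpha/\alpha^2)^{1/3}\big\rceil,\qquad\omega=\frac{2\pi}M,\qquad\theta=\frac\omega{\gamma(1-\beta)},$$
$$\delta=\sqrt{\theta/\kappa},\qquad D=\frac{\theta^2}\alpha,\qquad\mu^2=\frac{\varrho\bar\alpha}{8L}.$$
We have $M\ge\alpha^{-1/3}$. Since $\bar\alpha\le2\alpha^{4/5}$, we also have $D\asymp(\alpha/\bar\alpha^2)^{1/3}\gtrsim\alpha^{-1/5}$. Thus, if $\alpha_*$ is small enough,
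$$M\ge3,\qquad\delta\le r_*,\qquad D\ge1,\qquad M\theta^2\le r_*/3 .$$

Use (3.7) with $g\equiv(o,D,0)$ and $x_0=(o,r_*,0)$, and write $x_k=(b_k,v_k,t_k)$. All steps will lie in $[\alpha/2,\alpha]$. As long as Lemma 3.7 applies, we have $d_B(b_k,o)\le\varrho$ and
$$0\le\mu t_k\le\mu^2\delta L\min\{k,2/\alpha\}\le4\mu^2\delta L/\bar\alpha=\delta\varrho/2\qquad(k\le n).$$
So the lemma continues to apply up to time $n$, provided that $|v_k|\le2r_*$.

**Step 4: Steps in resonance with the rotation.** We choose the steps in blocks of length $M$. Suppose that a block begins at time $l$, with
$$v_l=re^{\mathrm i\phi},\qquad|r-r_*|\le M\theta^2/4. \tag{3.10}$$
This holds for $l=0$. Let $s=1$ if $r\le r_*$, and $s=-1$ otherwise. Define
$$\alpha_{l+j-1}=\frac\alpha4\big(3+s\cos(\phi+j\omega)\big),\qquad j=1,\dots,M .$$
By Lemma 3.7, each step changes $|v_k|$ by at most $9\theta^2/8$. Inductively, $r_*/2\le|v_k|\le3r_*/2$ for all $k\leq n$ in the block.

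If $l+M\le n$, then the same lemma and $e^{\mathrm iM\omega}=1$ give
$$v_{l+M}=v_l+\frac{\theta^2}4\sum_{j=1}^Me^{-\mathrm ij\omega}\big(3+s\cos(\phi+j\omega)\big)+z=\Big(r+\frac{sM\theta^2}8\Big)e^{\mathrm i\phi}+z,$$
where $|z|\le M\theta^2/8$. Hence $0\le s(|v_{l+M}|-r)\le M\theta^2/4$, and (3.10) holds at the start of the next block.

**Step 5: Conclusion.** We have shown that $x_k\in\mathcal D$ and $|v_k|\ge r_*/2$ for all $k\le n$. By Lemma 3.6, $d(x_k,Sx_k)\gtrsim\theta$ for these $k$. The run has radius $R=D+\delta L/\mu$. Since
$$\delta/\mu\asymp(\theta/\bar\alpha)^{1/2}\asymp(\alpha/\bar\alpha^2)^{1/3}\asymp D,$$
we conclude that
$$\min_{0\le k\le n}\frac{d(x_k,Sx_k)}R\gtrsim\frac\theta D=\frac\alpha\theta\asymp(\alpha\bar\alpha)^{1/3}.\qquad∎$$

The examples need both curvature and a third proximal mapping. The Hilbert space case of the next statement is a standard gradient estimate, included for comparison.

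**Proposition 3.10.** *Suppose that $N\le2$, or that $X$ is a Hilbert space. Then*
$$d(S^nx,S^{n+1}x)\le\frac{\sqrt2\,d(x,\Gamma)}{n+1}.$$
*Moreover, under the assumptions of Theorem 3.9(i), $\min_{k\le n}d(x_k,Sx_k)\lesssim R(1/n+\alpha)$.*

*Proof.* We first show that
$$E(Sx)+d^2(Sx,z)\le E(z)+d^2(x,z)\qquad\forall x,z\in X. \tag{3.11}$$
In a Hilbert space, and by (2.1) for a sum of two terms, we have
$$\sum_i\beta_id^2(J_ix,Sx)+d^2(Sx,z)\le\sum_i\beta_id^2(J_ix,z).$$
Since $e_{\varphi_i}(Sx)\le\varphi_i(J_ix)+d^2(J_ix,Sx)$, Lemma 3.1(i) gives (3.11) in these cases.

For $N=2$, put $t=\beta_1/(\beta_0+\beta_1)$ and $\psi=\frac t{1-t}e_{(1-t)\varphi_1}$. For fixed $x,z$, the minimum over $y$ of
$$t\varphi_1(z)+\tfrac t{1-t}d^2(y,z)+d^2(x,y)$$
is $t\big(\varphi_1(z)+d^2(x,z)\big)$, attained at $y=(1-t)x\oplus tz$. Thus $J_\psi=(1-t)I\oplus tJ_1$ and $e_\psi=te_{\varphi_1}$. Consequently
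$$S=(1-\beta_2)J_\psi\oplus\beta_2J_2,\qquad E=(1-\beta_2)e_\psi+\beta_2e_{\varphi_2},$$
and the argument for two terms proves (3.11).

Take $z=x$ in (3.11). Since the residuals along an orbit of $S$ do not increase, we obtain $(n-j+1)\,d^2(S^nx,S^{n+1}x)\le E(S^jx)$ for $j\le n$. Summing over $j$ proves the first assertion.

For the second, let $H=e_E$ and $z=J_Ex$. Put $s=d(x,Sx)$, $a=d(x,z)$ and $b=d(z,Sx)$. By (3.11) and (2.4),
$$E(Sx)+b^2\le H(x),\qquad H(x)+b^2\le E(Sx)+s^2 .$$
Hence $2b^2\le s^2$, and so $a\le2s$. We also have
$$H(Sx)\le E(Sx)\le H(x)-b^2,\qquad H(Sx)\le E(z)+b^2=H(x)-a^2+b^2 .$$
Combining these with weights $2/3$ and $1/3$ gives $H(Sx)\le H(x)-s^2/6$. For any $x'$,
$$H(x')\le E(z)+d^2(x',z)\le H(x)+4s\,d(x,x')+d^2(x,x').$$
The convexity of $H$, together with (2.5) and (2.6), now yields
$$H(x_{k+1})\le H(x_k)-\tfrac\gamma{12}d^2(x_k,Sx_k)+C\alpha^2R^2,$$
where $C$ depends only on $\gamma$. Sum this from the index $j$ of (3.9) to $n$, and use $0\le H\le E$. We obtain $\min_{k\le n}d^2(x_k,Sx_k)\lesssim R^2(\bar\alpha/n+\alpha^2)\lesssim R^2\bar\alpha^2$. ∎

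**Remark 3.11.** The upper bounds use the fact that the $J_i$ are proximal mappings, and are not asserted for general monotone bifunctions. Theorem 3.9(i) concerns the best iterate; we do not determine the last-iterate rate of (1.3). In the lower bounds, the manifold and the steps depend on $n$ and $\alpha$, and no uniform lower bound on the curvature is imposed.

## 4. Application to optimization problems

### 4.1. Minimization problem

The lower bounds do not depend on allowing infinite values. For $h_i=(R/\lambda)\,d(\cdot,C_i)$, the mapping $\operatorname{prox}_\lambda^{h_i}$ agrees with the projection at every point within distance $R$ of $C_i$. The same runs therefore arise from the continuous monotone bifunctions $f_i(x,y)=h_i(y)-h_i(x)$ considered in [11]. For steps admitted by Theorem 1.1, we obtain the following.

**Corollary 4.1.** *Fix $0<s\le1$ and $0<a<1-\gamma$. Consider all runs with $0<\alpha_k\le a(k+1)^{-s}$ and $\sum\alpha_k=\infty$. If $N\ge3$, then the supremum of $R^{-1}\min_{k\le n}d(x_k,Sx_k)$ over these runs has exact order $n^{-2s/3}$. If $N\le2$, or if only Hilbert spaces are allowed, it is $O(n^{-s})$. The constants may also depend on $a$ and $s$.*

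*Proof.* For the upper bounds, apply Theorem 3.9(i) or Proposition 3.10 to the run restarted at time $\lfloor n/2\rfloor$. For the lower bound, use Theorem 3.9(ii) with $\alpha=a(n+1)^{-s}$, and put $\alpha_k=a(k+1)^{-s}$ for $k>n$. ∎

Thus steps bounded by a multiple of $1/k$ guarantee a best residual of order $1/n$ in Hilbert spaces. In Hadamard spaces with $N\geq 3$, they guarantee only $n^{-2/3}$.

### 4.2. Convex feasibility problem

If infinite dimension is allowed, a single feasibility problem shows that the estimate $o(n^{-3/4})$ cannot be improved by any prescribed factor.

**Corollary 4.2.** *Let $N\ge3$, and let $\varepsilon_n>0$ tend to zero. There are a Hadamard space, $N$ closed convex sets with a common point, and a point $x$, such that the sum $S$ of the projections satisfies*
$$\limsup_{n\to\infty}\frac{d(S^nx,S^{n+1}x)}{\varepsilon_n\,n^{-3/4}}=\infty .$$

*Proof.* Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le4^{-j}$. Rescale the example of Theorem 3.8(ii) for $n_j$ so that its starting point is at distance $2^{-j}$ from its common point $x_j^*$. The $\ell^2$-product of these spaces, based at $(x_j^*)$, is a Hadamard space. It contains the sequence $x$ of starting points.

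Take the products of the corresponding convex sets. Projections and geodesic combinations act coordinatewise, so
$$d(S^{n_j}x,S^{n_j+1}x)\gtrsim2^{-j}n_j^{-3/4}\ge2^j\varepsilon_{n_j}n_j^{-3/4}.\qquad∎$$
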